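# THE MEMORY STAIRCASE OF EXCHANGEABLE INCIDENCE STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model of a dynamic hypergraph compresses its history into a state, kept per node, per pair or per larger group. Existing theory gives sufficient states for parametric processes, and histories on which particular architectures are not exact. It does not say what risk a given number of bits can buy. We determine this risk, as the number $n$ of nodes grows, for every node-exchangeable incidence stream and over all architectures. With $n^\alpha$ bits, the optimal risk is a step function of $\alpha$ that jumps only at integers. Step $k$ is attained, to any tolerance, by a one-pass machine with a constant number of bits per set of at most $k$ nodes. Thus no model with $o(n^2)$ bits improves on bounded node memories. At the jumps we give a single-letter formula for the whole memory–risk curve. It implies that any global summary can be replaced by a local table, at an overhead per entry that does not depend on the process. The same staircase gives the largest leakage of a feature file computed on the full data. For sparse streams of $n^\beta$ hyperedges sampled from a drifting environment, it holds with $\min(\alpha,\beta)$ in place of $\alpha$.

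## 1 INTRODUCTION

Groups on online platforms change one membership at a time. A user enters a thread, takes a role and may later withdraw. Anonymous (2026) models such data as an *incidence stream* and asks two questions: what must a model retain from the history, and what does an evaluation protocol reveal beyond it?

That paper answers the first question for one family of processes. Under exponential kernels and Markov roles, a finite state of node, hyperedge, pair and incidence statistics is sufficient. A counting argument shows that bounded node memories cannot be exact on every history. The second question is answered by measuring individual exposures.

However, the pair state grows with the number of pairs that have met, real kernels are unknown, and exactness is rarely the goal. Indeed, TPNet (Lu et al., 2024), which keeps random projections of walk counts, nearly matches the explicit pair state on joining in that paper's experiments. Between node memories and pair tables lie sketches, low-rank factorizations and recurrent states of any intermediate size. One would like to know what this range can achieve, and whether indexing a state by sets of nodes loses anything.

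We answer these questions under one assumption: the nodes are sampled from an exchangeable population. Every process and task then has risks $R_0\ge R_1\ge R_2\ge\cdots$ such that

$$\text{optimal risk with } B_n \text{ bits}\ \longrightarrow\ R_k\qquad\text{whenever}\quad n^k\ll B_n\ll n^{k+1}.$$

The intermediate range therefore offers nothing. A model with $n^{0.99}$ bits per node and unlimited computation is matched, to any tolerance, by one with a constant number of bits per node.

We make three contributions.

- We prove the staircase, with a finite-$n$ lower bound for all architectures and a matching one-pass machine whose state update does not depend on the process (Theorem 1).
- We find the exact risk of the best summary at every critical size $b\binom nk$, and show that local tables attain it with small overhead (Theorem 2).
- We determine the worst-case leakage of an exposure of given size (Theorem 3), and extend the staircase to sparsely sampled streams (Theorem 4).

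## 2 RELATED WORK

**States for temporal graphs.** The closest results are Propositions 2 and 3 of Anonymous (2026), described above. Souza et al. (2022) study which temporal graphs models such as TGN (Rossi et al., 2020) can distinguish. Srinivasan & Ribeiro (2020) relate node embeddings to representations of node sets, without a bit budget. Feng et al. (2026) define a predictive dimension and estimate it empirically. Memory-limited and local streaming algorithms have been analyzed for block models (Yun et al., 2014; Wu et al., 2021). Our results are average-case and approximate, and they fix neither the architecture nor a parametric model.

**Compression of random graphs.** The entropy of exchangeable graphs and hypergraphs is known to leading order (Janson, 2013; Ackerman et al., 2018). It can grow at intermediate rates (Hatami & Norine, 2013), so lossless storage has no staircase. Rate–distortion results exist for block models (Wafula et al., 2023) and for a local distortion on directed graphs (Bustin & Shayevitz, 2021). For independent nodes and one-node queries, Theorem 2 reduces to the information bottleneck (Tishby et al., 1999). We know of no earlier formula for general exchangeable arrays.

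**Leakage.** Kaufman et al. (2012) classify exposures, and Wang et al. (2026) audit a temporal graph benchmark. We use the Bayes-risk definition of Anonymous (2026) and maximize it over all exposures of a given size.

**Tools.** Lemma 1 is a form of the conditional-independence argument behind the Aldous–Hoover theorem (Aldous, 1981; Kallenberg, 2005). Describing nodes by their relations to a few sampled nodes is standard in hypergraph regularity (Ishigami, 2006; Austin & Tao, 2010), and anchors appear in graph learning (You et al., 2019). Lemma 2 uses superadditivity of information, as in streaming lower bounds (Bar-Yossef et al., 2004). Theorem 2 uses pinning (Montanari, 2008; Raghavendra & Tan, 2012) and channel simulation (Li & El Gamal, 2018). Its exchangeable limit of posteriors is close in spirit to Austin (2015). Theorem 4 uses least-squares block fitting (Gao et al., 2015).

## 3 EXCHANGEABLE INCIDENCE STREAMS

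**Records.** Fix $r\ge1$ and a countable node set $\mathcal V\supset\mathbb N$. A *stream* is a random array
$$X_t(\mathbf v,c)\in\{0,1\},$$
where $t\in\mathbb Z$ is a time block, $\mathbf v$ is a tuple of at most $r$ distinct nodes and $c\in\mathbb N$ is a record type. Countably many types can encode real attributes and times within a block. We also read tuples as sets.

A transient hyperedge is a record on its members. A persistent hyperedge is named by a serial number and at most $r-1$ founders. Its joins, leaves and updates are records on the founders and the acting node, with the serial number, operation and attribute in the type. Its size is unrestricted. Question threads, founded by their askers, have $r=2$.

**Exchangeability and history.** We assume that the law of $X$ is invariant under permutations of $\mathcal V$. Dependence over time is arbitrary. Write $X|_J$ for the records on tuples inside $J$. The system with $n$ nodes is $X|_{[n]}$. Predictions are made at block $0$ from the strict history $X^-=(X_t)_{t<0}$.

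**Tasks.** A query is a tuple $Q$ of $q$ distinct nodes. Its outcome $Y_Q=(O_Q,y_Q)$ is a fixed measurable function of $X|_Q$, with nodes labeled by their position in $Q$. It takes values in a finite set $\mathcal Y$. The part $O_Q$ is revealed and $y_Q$ is the target.

For role or leave prediction, $Q$ lists the founders and the acting node. For join prediction, it lists the founders and the candidates. If no question is asked about $Q$, then $O_Q$ says so and the loss is zero.

**Risk.** The loss is the log-loss in bits, or any loss with values in $[0,1]$, such as one minus the reciprocal rank. The Bayes risk given $O_Q$ and information $\mathcal G$ is
$$R_Q(\mathcal G)=\mathbb E\,\varphi\big(\mathbb P(Y_Q\in\cdot\mid\mathcal G)\big),$$
where the concave, continuous function $\varphi(p)$ is the least expected loss under $p$. For $\mathcal G\subseteq\mathcal G'$,
$$0\le R_Q(\mathcal G)-R_Q(\mathcal G')\le\eta\big(I(Y_Q;\mathcal G'\mid\mathcal G)\big).\tag{1}$$
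Here $\eta(x)=x$ for log-loss, by the chain rule, and $\eta(x)=\sqrt x$ otherwise, by Pinsker's inequality.

**Summaries.** A *summary* $W$ is any discrete function of $X^-|_{[n]}$ and an independent random tape $\Omega$. The readout may use the tape freely. The *size* of $W$ is $H(W\mid\Omega)$, so any state of $B$ bits has size at most $B$. All stored information that the readout can consult belongs to $W$, including hyperedge memories and neighbor lists. Define
$$\bar R_n(W)=\operatorname{avg}_{Q\subseteq[n]}R_Q(W,\Omega),\qquad R_n^\star(B)=\inf\{\bar R_n(W):H(W\mid\Omega)\le B\}.$$

## 4 WHAT A BUDGET BUYS, AND WHAT IT CAN LEAK

### 4.1 The staircase

Write $\mathcal V=\mathbb N\sqcup\mathbb A$, where $\mathbb A$ is an infinite list of *anchors*, and let $\mathbb A_a$ be the first $a$ of them. For finite $S\subset\mathbb N$, the *cell* of $S$ is its history with the anchors:
$$C_S=\big(X_t(\mathbf v,c):\ t<0,\ \mathbf v\setminus\mathbb A=S\big).$$
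The cell of *width* $a$, written $C_S^a$, keeps only the anchors $\mathbb A_a$, the types $c\le a$ and the last $a$ blocks. We index the entries of a cell by listing $S$ in increasing order.

The symbols $C_{\subseteq S}$ and $C_{\subsetneq S}$ collect the cells of all subsets and of all proper subsets of $S$. Let $C_{\le k}(Q)$ collect the cells of the subsets of $Q$ with at most $k$ nodes, and put
$$R_k=R_Q\big(C_{\le k}(Q)\big),\qquad R_k^a=R_Q\big(C^a_{\le k}(Q)\big).$$
These numbers do not depend on $Q$. Martingale convergence gives $R_k^a\downarrow R_k$. For $k\ge\min(q,r)$, $R_k$ is the Bayes risk of the full history, by Lemma 1.

**Theorem 1 (Memory staircase).** *Let $0\le k\le q<n$ and $\kappa_{n,k}=\binom q{k+1}^2\big/\binom n{k+1}$.*

*(i) Every summary of size at most $B$ has $\bar R_n(W)\ge R_k-\eta(\kappa_{n,k}B)$.*

*(ii) For $n\ge a+q$, the one-pass machine of Section 5 stores at most $a^2(a+k+1)^r$ bits per set of at most $k$ nodes. Its risk is at most $R_k^a+O(a/n)$.*

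*(iii) If $B_n/n^k\to\infty$ and $B_n/n^{k+1}\to0$, then $R_n^\star(B_n)\to R_k$. The limit is the same for one-pass predictors with a hard limit of $B_n$ bits.*

The proof is in Appendix A. Given the cells of order at most $k$, queries that overlap in at most $k$ nodes have independent histories. There are order $n^{k+1}$ such queries, and a smaller summary says almost nothing about a typical one.

For example, the price of having $o(n^2)$ bits is exactly $R_1-R_q$. Under log-loss it vanishes if and only if the target is independent of the history given $O_Q$ and $C_{\le1}(Q)$.

The drops can be arbitrary. Take $q=r$ and give every $k$-set, for $1\le k\le r$, an independent permanent label of entropy $h_k$, recorded in every block. Let the target be the labels of the initial segments of $Q$. Then $R_{k-1}-R_k=h_k$ under log-loss. In particular, pair states are not sufficient in general.

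### 4.2 The exact curve at each jump

At size $b\binom nk$ the constant $b$ matters. A summary could now code all cells jointly and exploit the fact that a query involves several of them. We compare it with codes that treat each $k$-set separately.

**Definition 1 (Local code).** *Let $(U_T)$ be independent uniform variables indexed by finite subsets of $\mathbb N$, independent of $X$. A local code of order $k$ and width $a$ is a finite-valued measurable map*
$$Z_S=g\big(C^a_{\subseteq S},U_{\subseteq S}\big),\qquad |S|=k.$$
*With $D_S=(C^a_{\subsetneq S},U_{\subsetneq S})$, its rate is $I(Z_S;C_S^a\mid D_S)$. Its risk is*
$$R_Q\big((Z_S,D_S):S\subseteq[q],\ |S|=k\big),$$
*averaged over the orderings $Q$ of $[q]$. Let $\rho_k(b)$ be the infimum of the risk over local codes of finite width and rate at most $b$.*

This definition involves one query and its anchors. It does not involve $n$.

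**Theorem 2 (Memory can be made local).** *Let $1\le k\le q$ and $b>0$.*

*(i) The optimal risk converges:*
$$\lim_{n\to\infty}R_n^\star\Big(b\tbinom nk\Big)=\rho_k(b).$$
*The function $\rho_k$ is convex and nonincreasing, with $\rho_k(0+)=R_{k-1}$ and $\rho_k(\infty)=R_k$.*

*(ii) For every $\varepsilon>0$, risk at most $\rho_k(b)+\varepsilon+O(1/n)$ is attained by a table. It has a constant number of bits per set of fewer than $k$ nodes, and one codeword per $k$-set of expected length at most*
$$b+\log_2(b+1)+5.$$
*The entry of $S$ is computed from the tape and the records among $S$ and a constant number of anchors. A query reads only the entries of its own subsets.*

Thus indexing by sets of nodes costs little, whatever the process and whatever the competing summary. The main work is the lower bound in (i). We make the posteriors of the cells nearly independent, pass to an exchangeable limit of these posteriors, and generate that limit by a local code of no larger rate.

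**Pair-last roles.** Consider a dyadic version of the role process of Anonymous (2026). In every block, each node $v$ joins a thread of each other node $u$ in one of two roles. With probability $\omega$ it repeats its last role with $u$, and otherwise it draws a uniform role. The chains of different ordered pairs are stationary and independent.

Let $\theta=(1-\omega)/2$, let $h$ be binary entropy, and write $x*y=x+y-2xy$. Under log-loss,
$$R_0=R_1=1,\qquad R_2=h(\theta),\qquad \rho_2(b)=h\big(\theta*h^{-1}(1-b/2)\big)\quad(0<b\le2).$$
To see the last formula, note that a pair holds two independent uniform last roles. Their entropies given $(Z_S,D_S)$ sum to at least $2-b$. The function $x\mapsto h(\theta*h^{-1}(x))$ is increasing and convex (Wyner & Ziv, 1973), so Jensen's inequality gives the lower bound. Two binary symmetric channels attain it.

Here a model with $o(n)$ bits per node asymptotically gains nothing over ignoring the history.

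### 4.3 The largest leakage of a feature file

An *exposure* $Z$ is a discrete function of the tape and the whole stream $X|_{[n]}$, including its future. Centralities and embeddings computed on a data dump are examples. Its leakage is
$$\operatorname{avg}_Q\big[R_Q(X^-|_{[n]})-R_Q(X^-|_{[n]},Z,\Omega)\big].$$
For log-loss this is the protocol leakage of Anonymous (2026). Let $\Lambda_n^\star(B)$ be its supremum over exposures with $H(Z\mid\Omega)\le B$. Let $\bar C_S$ be the cell of $S$ taken over all blocks, past and future.

**Theorem 3 (Leakage staircase).** *If $0\le k\le q$, $B_n/n^k\to\infty$ and $B_n/n^{k+1}\to0$, then*
$$\Lambda_n^\star(B_n)\ \longrightarrow\ \Lambda_k:=R_Q(X^-)-R_Q\big(X^-,\bar C_{\le k}(Q)\big).$$

One number, $\Lambda_1$, therefore bounds the asymptotic leakage of every feature file with $o(n)$ bits per node. The proof shows that a constant number of bits per node comes arbitrarily close to it. For pair-last roles, $\Lambda_1=0$ and $\Lambda_2=h(\theta)$.

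## 5 THE ANCHORED STATE MACHINE

The machine of order $k$ and width $a$ uses nodes $1,\dots,a$ as anchors. It follows the scatter, filter and gather pattern of Anonymous (2026). The difference is that its channels are indexed by anchors.

**Scatter.** There is an $a$-bit register for each $(\mathbf v,c)$ such that $c\le a$ and $\mathbf v$ has at most $k$ non-anchor nodes. The register belongs to the set of those nodes. A record adds $2^{a-1}$ to its register. Records without a register are discarded.

**Filter.** Each register is halved and rounded down once per block, after that block's queries and before its records. This is an exponential filter at finite precision. The binary digits of a register are its indicators in the last $a$ blocks, so the registers of $S$ hold $C_S^a$.

**Gather.** A query $Q$ without anchors reads $C^a_{\le k}(Q)$, a number of bits independent of $n$. Queries that contain an anchor receive a default prediction, uniform in the case of log-loss.

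**Readout.** The Bayes readout is a finite table indexed by the *context* $(C^a_{\le k}(Q),O_Q)$. It can be learned from the stream.

**Proposition 1 (Unknown process).** *Suppose that $X$ is stationary and outcomes are announced after each block. There is one online readout, the same for all processes, whose expected log-loss averaged over $T\ge2$ blocks after a warm-up of $a$ blocks is at most*
$$R_k^a+O_a\big(T^{-1}\log T+n^{-1}\big).$$

## 6 SPARSE STREAMS

The streams of Section 3 are dense, and in a sparse stream most nodes never meet a fixed anchor. We now let the number of hyperedges grow at any polynomial rate.

**Environment.** Let $\xi_S$, for $S\subset\mathbb N$ with $|S|\le r$, be independent uniform variables. For an $r$-tuple $Q$, let $\xi_Q$ collect the variables of its subsets, labeled by position. Let $\mathcal Y$ be a finite set of *scripts*. A script lists the joins, roles and leaves of one hyperedge on $r$ positions, and it may be empty. The environment is any measurable map $f(\tau,\xi_Q)$ into laws on $\mathcal Y$, with $\tau\in[0,1]$. This is the Aldous–Hoover form of an exchangeable array, with arbitrary drift in time.

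**Protocol.** At step $j=1,\dots,m$, draw $\tau_j$ uniformly from $((j-1)/m,j/m]$ and a uniform $r$-tuple $Q_j$ from $[n]$. Then draw $Y_j\sim f(\tau_j,\xi_{Q_j})$. Steps are independent given $\xi$. The predictor knows $j$ and answers the query $Q_j$, whose outcome is $Y_j$. It then receives $(Q_j,Y_j)$ if the script is nonempty. Risk is averaged over steps. Put
$$f_k=\mathbb E\big[f(\tau,\xi_Q)\mid \xi_S,\ |S|\le k\big],\qquad \widetilde R_k=\int_0^1\mathbb E\,\varphi(f_k)\,d\tau.$$

**Theorem 4 (Sparse staircase).** *Let $\alpha,\beta>0$ with $\min(\alpha,\beta)$ not an integer, and let $m=\lceil n^\beta\rceil$. The least risk of a one-pass predictor with $n^\alpha$ bits converges to*
$$\widetilde R_{\lfloor\min(\alpha,\beta)\rfloor}.$$
*For $k\le r$ and $\beta>k$, the value $\widetilde R_k$ is attained in the limit with $O(n^k\log^2n)$ bits, by a state update that does not depend on $f$.*

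Memory and data thus enter through the same thresholds. The update in the proof is an exhaustive search and is not efficient.

**A common population is needed.** Symmetry at each $n$ separately does not give a staircase. Split $[n]$ at random into $\lceil n^\gamma\rceil$ nearly equal groups, with $1/2<\gamma<1$. Give each pair of groups an independent fair bit, recorded on its node pairs in every block. Predicting these bits is perfect with $O(n^{2\gamma})$ bits of memory. With $o(n^{2\gamma})$ bits, the information per group pair tends to zero. The jump is then at the exponent $2\gamma$.

## 7 CONCLUSION

For an exchangeable incidence stream, a model needs to retain only bounded states on sets of nodes. The size of those sets determines the attainable risk, and budgets between consecutive orders add nothing. The same hierarchy determines how much a precomputed feature file can leak.

Three limits remain. The width needed for a given tolerance depends on the process. Theorem 2 measures the retained summary, so at a jump it only bounds the working memory of a one-pass predictor from below. Finally, Theorems 1–3 allow feedback but are dense, while Theorem 4 is sparse but has no feedback. Sparse self-exciting streams, including the general join process of Anonymous (2026), are not covered.

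## REFERENCES

N. Ackerman, C. Freer, and R. Patel. The entropy function of an invariant measure. arXiv:1809.02290, 2018.

D. Aldous. Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis*, 1981.

Anonymous. Learning on dynamic hypergraphs from incidence streams. Submission to ICLR 2027, 2026.

T. Austin. Exchangeable random measures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2015.

T. Austin and T. Tao. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms*, 2010.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

R. Bustin and O. Shayevitz. On lossy compression of directed graphs. arXiv:2111.13929, 2021.

H. Feng, D. Chen, and W. Yu. From complex histories to simple predictors: Predictive dimension in dynamic graph learning. arXiv:2610.28090, 2026.

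C. Gao, Y. Lu, and H. H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 2015.

H. Hatami and S. Norine. The entropy of random-free graphons and properties. *Combinatorics, Probability and Computing*, 2013.

Y. Ishigami. A simple regularization of hypergraphs. arXiv preprint, 2006.

S. Janson. *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs, 2013.

O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

S. Kaufman, S. Rosset, C. Perlich, and O. Stitelman. Leakage in data mining: Formulation, detection, and avoidance. *ACM TKDD*, 2012.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018. arXiv:1701.02827.

X. Lu, L. Sun, T. Zhu, and W. Lv. Improving temporal link prediction via temporal walk matrix projection. *NeurIPS*, 2024.

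A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

E. Rossi, B. Chamberlain, F. Frasca, D. Eynard, F. Monti, and M. Bronstein. Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637, 2020.

A. Souza, D. Mesquita, S. Kaski, and V. Garg. Provably expressive temporal graph networks. *NeurIPS*, 2022.

B. Srinivasan and B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020.

N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

M. W. Wafula, P. K. Vippathalla, J. Coon, and M.-A. Badiu. Rate-distortion function of the stochastic block model. arXiv:2309.14464, 2023.

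Y. Wang, D. Li, Y. Sun, X. Qu, Y. Wang, and L. Yao. Temporal leakage distorts the TGB node affinity leaderboard: A point-in-time audit. arXiv:2611.30289, 2026.

Y. Wu, M. Bateni, A. Linhares, F. Almeida, A. Montanari, A. Norouzi-Fard, and J. Tardos. Streaming belief propagation for community detection. arXiv:2106.04805, 2021.

A. Wyner and J. Ziv. A theorem on the entropy of certain binary sequences and applications: Part I. *IEEE Transactions on Information Theory*, 1973.

J. You, R. Ying, and J. Leskovec. Position-aware graph neural networks. *ICML*, 2019.

S.-Y. Yun, M. Lelarge, and A. Proutiere. Streaming, memory limited algorithms for community detection. arXiv:1411.1279, 2014.

## A PROOFS

Logarithms are binary. Write $p_{\mathcal G}=\mathbb P(Y_Q\in\cdot\mid\mathcal G)$. For $\mathcal G\subseteq\mathcal G'$, the inequalities of Pinsker and Jensen give
$$\mathbb E\,\mathrm{TV}(p_{\mathcal G},p_{\mathcal G'})\le\sqrt{I(Y_Q;\mathcal G'\mid\mathcal G)}.\tag{2}$$
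Let $\Delta$ be a concave modulus of continuity of $\varphi$ in total variation. If $\hat p$ is $\mathcal G$-measurable, convexity gives $\mathbb E\,\mathrm{TV}(p_{\mathcal G},\hat p)\le\mathbb E\,\mathrm{TV}(p_{\mathcal G'},\hat p)$. Hence
$$R_Q(\mathcal G)\le R_Q(\mathcal G')+\Delta\big(2\,\mathbb E\,\mathrm{TV}(p_{\mathcal G'},\hat p)\big).\tag{3}$$

### A.1 Two lemmas

**Lemma 1 (Screening).** *Let $A^1,\dots,A^s$ be jointly exchangeable arrays on tuples from $\mathcal V$, with standard Borel values. Let $J\subset\mathbb N$ be finite, and let each $\mathcal K_i$ be a possibly empty family of subsets of $J$. For $N\subseteq\mathcal V$ put*
$$\mathcal F(N)=\sigma\big(A^i(\mathbf v):\ i\le s,\ \mathbf v\subseteq N,\ \mathbf v\cap J\in\mathcal K_i\big).$$
*Then the restriction of all the arrays to $J\cup\mathbb A$ is independent of $\mathcal F(\mathcal V)$ given $\mathcal F(J\cup\mathbb A)$.*

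*Proof.* Let $\Phi$ be a bounded function of the entries on $J\cup\mathbb A_l$. Choose a bijection $\pi:J\cup\mathbb A\to\mathcal V$ that fixes $J\cup\mathbb A_l$ pointwise. The arrays pulled back along $\pi$ have the same law as their restriction to $J\cup\mathbb A$. The pullback leaves $\Phi$ unchanged. It turns $\mathcal F(J\cup\mathbb A)$ into $\mathcal F(\mathcal V)$, because $\pi(\mathbf v)\cap J=\mathbf v\cap J$.

Therefore $\mathbb E[\Phi\mid\mathcal F(\mathcal V)]$ and $\mathbb E[\Phi\mid\mathcal F(J\cup\mathbb A)]$ have the same $L^2$ norm. The second is an orthogonal projection of the first, so they are equal. As $l$ varies, such functions $\Phi$ are dense in $L^2$ of the restriction. ∎

The next lemma treats two cases together. For *memory*, let $K=X^-$ and let $F$ be trivial. For *leakage*, let $K=X$ and $F=X^-$. Let $\mathcal G$ be generated by $F$ and the cells of $K$ of all sets with at most $k$ nodes. Let $\mathcal G(Q)$ be generated by $F|_{Q\cup\mathbb A}$ and those of these cells that belong to subsets of $Q$.

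**Lemma 2 (Packing).** *If $W$ is a function of $(K,\Omega)$ with $H(W\mid\Omega)\le B$, then*
$$\operatorname{avg}_{Q\subseteq[n]}I\big(Y_Q;W,\Omega,\mathcal G\mid\mathcal G(Q)\big)\le\kappa_{n,k}B.$$

*Proof.* Apply Lemma 1 to the arrays $X,F,K$ with $J=Q$. Use the empty family for $X$, all subsets for $F$, and the subsets of size at most $k$ for $K$. Then
$$\mathcal F(Q\cup\mathbb A)=\mathcal G(Q)\subseteq\mathcal G\subseteq\mathcal F(\mathcal V).$$
Moreover, $K|_{Q'\cup\mathbb A}$ is $\mathcal F(\mathcal V)$-measurable whenever $|Q\cap Q'|\le k$. Two facts follow. First, $I(Y_Q;\mathcal G\mid\mathcal G(Q))=0$. Second, if $Q_1,\dots,Q_N$ overlap pairwise in at most $k$ nodes, the variables $K|_{Q_i\cup\mathbb A}$ are mutually independent given $\mathcal G$.

With all subsets for $K$, Lemma 1 shows that $Y_Q$ is independent of $(K,\Omega)$ given $K|_{Q\cup\mathbb A}$. By the first fact and data processing,
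$$I\big(Y_Q;W,\Omega,\mathcal G\mid\mathcal G(Q)\big)=I(Y_Q;W,\Omega\mid\mathcal G)\le I\big(K|_{Q\cup\mathbb A};W,\Omega\mid\mathcal G\big).$$
For $k=q$ the right side is zero.

For $k<q$, a $q$-set shares more than $k$ nodes with at most
$$\binom q{k+1}\binom{n-k-1}{q-k-1}=\kappa_{n,k}\binom nq$$
of the $q$-subsets of $[n]$, itself included. Greedy selection gives a family $Q_1,\dots,Q_N$ as above with $N\ge1/\kappa_{n,k}$. By the second fact,
$$\sum_{i\le N} I\big(K|_{Q_i\cup\mathbb A};W,\Omega\mid\mathcal G\big)\le I(K;W,\Omega\mid\mathcal G)\le H(W\mid\Omega)\le B.$$
Average over the images of this family under all permutations of $[n]$. ∎

### A.2 The two staircases

**Theorem 1.** (i) We have $R_Q(W,\Omega)\ge R_Q(W,\Omega,\mathcal G)$ and $R_Q(\mathcal G(Q))=R_k$. Apply (1), Lemma 2 and the concavity of $\eta$.

(ii) A set of at most $k$ nodes owns at most $(a+k+1)^r$ tuples, each with $a$ registers of $a$ bits. By exchangeability, nodes $1,\dots,a$ can replace $\mathbb A_a$. A query without anchors therefore has risk at most $R_k^a$. The other queries form a fraction at most $qa/n$ and have bounded risk.

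(iii) In (i), $\kappa_{n,k}B_n\to0$. The machine of any fixed width eventually fits in $B_n$ bits, and $R_k^a\downarrow R_k$. ∎

**Theorem 3.** By exchangeability and martingale convergence, $R_Q(X^-|_{[n]})\to R_Q(X^-)$. In the leakage case of Lemma 2, the information $(X^-,\bar C_{\le k}(Q))$ lies between $\mathcal G(Q)$ and $\mathcal G$. Its risk therefore equals $R_Q(\mathcal G(Q))$. As in Theorem 1(i),
$$\operatorname{avg}_QR_Q(X^-|_{[n]},Z,\Omega)\ge R_Q(\mathcal G(Q))-\eta(\kappa_{n,k}B_n).$$
This gives $\limsup\Lambda_n^\star(B_n)\le\Lambda_k$.

Conversely, expose the cells of order at most $k$ with anchors $1,\dots,a$, types $c\le a$ and blocks $|t|\le a$. They take $O_a(n^k)$ bits. The resulting risk is at most
$$R_Q\big(X^-|_{Q\cup\mathbb A_a},\bar C^a_{\le k}(Q)\big)+O(a/n).$$
The first term decreases to $R_Q(\mathcal G(Q))$ as $a\to\infty$. ∎

**Proposition 1.** In each block, draw one uniform query without anchors as a training example. Predict with add-one frequencies of the target, kept separately for each context. On every sequence of $T$ examples, this rule loses at most $|\mathcal Y|\log(T+1)$ bits per context against any fixed table. The Bayes table has expected loss $R_k^a$ in every block, by stationarity. The training query is independent of the stream and the earlier draws. Its expected loss is therefore the average loss over all queries without anchors in its block. The other queries add $O(a/n)$. ∎

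### A.3 Theorem 2: shape and achievability

**Shape.** The rate of a local code is
$$H(Z_S\mid D_S)-H(Z_S\mid D_S,C_S^a).\tag{4}$$
View the same code at a larger width. The second term is unchanged, while the first term and the risk cannot increase. Two codes can therefore be brought to a common width and mixed by a coin extracted from $U_\emptyset$. Since $U_\emptyset$ is part of $D_S$, rates and risks mix linearly. So $\rho_k$ is convex, and hence continuous on $(0,\infty)$. It is nonincreasing by definition.

The constant code and the code $Z_S=C_S^a$ give $\rho_k(0+)\le R_{k-1}$ and $\rho_k(\infty)\le R_k$. The reverse inequalities follow from the achievability below and Theorem 1(i), used at orders $k-1$ and $k$.

**Achievability.** We use the conditional strong functional representation lemma (Li & El Gamal, 2018, Theorem 1 and equation (2)):

> Let $(A,Z,D)$ be random variables on Polish spaces with $i=I(A;Z\mid D)<\infty$. There are a seed $\Omega'$ independent of $(A,D)$ and a function $Z'$ of $(A,D,\Omega')$ such that $(A,Z',D)$ has the law of $(A,Z,D)$ and $H(Z'\mid D,\Omega')\le i+\log(i+1)+4$.

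Fix a local code of width $a$. Use nodes $1,\dots,a$ as anchors and put the $U_T$ on the tape. Store the width-$a$ cells of order less than $k$, which take $O(n^{k-1})$ bits. Queries that contain an anchor add $O(1/n)$ to the risk.

For (ii), take a code of rate at most $b$ and risk at most $\rho_k(b)+\varepsilon$. Apply the lemma to each $(C_S^a,Z_S,D_S)$, with seeds independent of each other and of everything else. This preserves the joint law of the stream and all $(Z_S,D_S)$. A prefix code for $Z_S'$, given $D_S$ and the seed, costs at most one bit more than the conditional entropy. This proves (ii).

For (i), take a code of rate at most $b'<b$. Apply the lemma once to the vectors $(C_S^a)_S$ and $(Z_S)_S$, with $D=(D_S)_S$. The $Z_S$ are independent given their inputs, so
$$I\big((C_S^a)_S;(Z_S)_S\mid D\big)\le\sum_S\big[H(Z_S\mid D_S)-H(Z_S\mid D_S,C_S^a)\big]\le b'\tbinom nk.$$
The summary has size at most $b'\binom nk+O(n^{k-1}+\log n)$, which is below $b\binom nk$ for large $n$. By continuity of $\rho_k$,
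$$\limsup_n R_n^\star\Big(b\tbinom nk\Big)\le\rho_k(b).$$

### A.4 Theorem 2: the lower bound

Let $W=W_n$ have size at most $b\binom nk$, and pass to a subsequence on which $\bar R_n(W_n)$ converges to some $R$. We show that $\rho_k(b)\le R$. Fix $\delta>0$, and let $\mathcal G$ be as in the memory case of Lemma 2.

**Step 1: finite cells.** By martingale convergence, choose $a$ with
$$I\big(Y_Q;C_{\le k}(Q)\mid C^a_{\le k}(Q)\big)\le\delta.$$
Since $\kappa_{n,k}\binom nk\to0$, Lemma 2 and the chain rule give
$$\operatorname{avg}_Q I\big(Y_Q;W,\Omega,\mathcal G\mid C^a_{\le k}(Q)\big)\le\delta+o(1).\tag{5}$$

**Step 2: nearly independent posteriors.** For $P\subseteq[n]$, let $V_P$ consist of $W$, $\Omega$, the cells $C_T^a$ with $|T|<k$, and the cells $C_S^a$ with $|S|=k$ and $S\cap P\ne\emptyset$. All these sets lie in $[n]$. Let $e(p)$ be the average of $H(C_S^a\mid V_P)$ over disjoint $P,S$ of sizes $p,k$. Then $0\le e(p)\le L$, where $L$ is the number of bits in $C_S^a$.

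For $Q$ disjoint from $P$, with $S$ ranging over the $k$-subsets of $Q$, put
$$\mathrm{TC}(P,Q)=\sum_SH(C_S^a\mid V_P)-H\big((C_S^a)_S\mid V_P\big).$$
This is the expected relative entropy between the joint posterior of these cells and the product of its marginals. Every $k$-subset of $Q$ other than $S$ meets $Q\setminus S$. The chain rule therefore gives
$$\mathrm{TC}(P,Q)\le\sum_S\big[H(C_S^a\mid V_P)-H(C_S^a\mid V_{P\cup(Q\setminus S)})\big].$$
Averaged over $Q$ and over $P$ of size $p$, the right side equals $\binom qk[e(p)-e(p+q-k)]$.

These differences telescope along $p=0,q-k,2(q-k),\dots$. So one of the first $\lceil\binom qkL/\delta\rceil$ of these averages is at most $\delta$. We can thus fix a set $P$, of size bounded independently of $n$, with
$$\operatorname{avg}_{Q\cap P=\emptyset}\mathrm{TC}(P,Q)\le\delta.\tag{6}$$
Write $V=V_P$. It is a function of $(W,\Omega,\mathcal G)$. Restricting to queries that avoid $P$ changes bounded averages by $o(1)$.

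Define an array $M^{(n)}$ on tuples of at most $k$ nodes from $[n]\setminus P$:

- If $|\mathbf v|<k$, then $M^{(n)}(\mathbf v)$ is the width-$a$ cell of $\mathbf v$, indexed in the order of $\mathbf v$.
- If $|\mathbf v|=k$, it is the posterior law of that cell given $V$, rounded to a fixed finite $\delta$-net in total variation.

The alphabet of $M^{(n)}$ is finite and does not depend on $n$.

The law $\mathbb P(Y_Q\in\cdot\mid C^a_{\le k}(Q))$ is a fixed function of the cells, labeled by position. Insert the cells of order less than $k$, and integrate the cells of order $k$ against the product of their rounded posteriors. The result $\hat p_Q$ is a fixed function of $M^{(n)}|_Q$.

Now $\mathbb P(Y_Q\in\cdot\mid V)$ is the conditional mean of $\mathbb P(Y_Q\in\cdot\mid W,\Omega,\mathcal G)$ given $V$. It becomes $\hat p_Q$ after three changes. We replace the inner law using (2) and (5), replace the joint posterior by a product using (6) and Pinsker's inequality, and round. With $\delta'=2\sqrt\delta+\binom qk\delta$, this gives
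$$\operatorname{avg}_{Q\cap P=\emptyset}\mathbb E\,\mathrm{TV}\big(\mathbb P(Y_Q\in\cdot\mid V),\hat p_Q\big)\le\delta'+o(1).\tag{7}$$

**Step 3: an exchangeable limit.** Enumerate $\mathcal V$. Let $\pi$ be an independent uniform bijection from its first $n-|P|$ elements onto $[n]\setminus P$. Pull $(X,M^{(n)})$ back along $\pi$. There are countably many coordinates, each with a finite alphabet, so a subsequence converges in law. The limit is jointly exchangeable on $\mathcal V$, and its first component has the law of $X$. We denote it by $(X,M)$.

The joint law of $Y_Q$ and finitely many coordinates also converges. Indeed, $X|_Q$ has the same law for all large $n$, and $Y_Q$ is a limit in probability of functions of finitely many of its coordinates. Risks and entropies given finitely many coordinates therefore converge.

For $Q=(1,\dots,q)$ and $S=[k]$, we claim that the limit satisfies

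(a) $R_Q(M|_Q)\le R+\Delta(2\delta')$;

(b) $Y_Q$ is independent of $M$ given $X^-$;

(c) $I\big(C_S;M|_{S\cup\mathbb A}\mid C_{\subsetneq S}\big)\le b$.

*Proof of (a).* Before the limit, apply (3) with $\mathcal G'=\sigma(V,\pi)$, whose risk is at most $\bar R_n(W)+o(1)$. Use (7) and pass to the limit.

*Proof of (b).* Before the limit, the pulled-back history and the pulled-back $M^{(n)}$ are functions of $(X^-,\Omega,\pi)$. The entropy of the pulled-back outcome given finitely many of their coordinates is thus at least $H(Y_Q\mid X^-)$. Pass to the limit and then exhaust the coordinates. This gives $H(Y_Q\mid X^-,M)\ge H(Y_Q\mid X^-)$, which is (b).

*Proof of (c).* Fix widths $i\le l$ and put $e_i=H(C_S^i\mid C_{\subsetneq S})$. Before the limit, condition on $\pi|_{\mathbb A_l}$. Form new cells $C^*$ of the original stream with the anchor set
$$\pi(\mathbb A_l)\cup P\cup\mathbb A,$$
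listed with $\pi(\mathbb A_l)$ first. Let $\mathcal G^*$ be generated by the new cells of order less than $k$. Every record in the cells that make up $V$ has fewer than $k$ nodes outside the new anchor set. So $V$, and with it $M^{(n)}$, is a function of $(W,\Omega,\mathcal G^*)$.

There are $N=\binom{n-l-|P|}k$ sets $S'\subseteq[n]$ of size $k$ that avoid the new anchors. Apply Lemma 1 with $J=S'$ and the family of its proper subsets. It shows that the cells $C^{*i}_{S'}$ are independent given $\mathcal G^*$, each with conditional entropy $e_i$. Hence
$$\sum_{S'}H(C^{*i}_{S'}\mid W,\Omega,\mathcal G^*)\ge H\big((C^{*i}_{S'})_{S'}\mid W,\Omega,\mathcal G^*\big)\ge Ne_i-b\tbinom nk.$$

The set $\pi(S)$ is uniform among the $S'$, and the pulled-back $C_S^i$ is $C^{*i}_{\pi(S)}$ up to indexing. Given $\pi$, the pulled-back $C^l_{\subsetneq S}$ and $M^{(n)}|_{S\cup\mathbb A_l}$ are functions of $(W,\Omega,\mathcal G^*)$. Conditioning on less can only increase entropy. In the limit, therefore,
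$$H\big(C_S^i\mid C^l_{\subsetneq S},M|_{S\cup\mathbb A_l}\big)\ge e_i-b.$$
Letting $l\to\infty$ gives $I(C_S^i;M|_{S\cup\mathbb A}\mid C_{\subsetneq S})\le b$. Letting $i\to\infty$ gives (c).

**Step 4: a local code for the limit.** For $|T|\le k$, let
$$E_T=\big(M(\mathbf v):\mathbf v\setminus\mathbb A=T\big).$$
If $|T|=k$, then $E_T$ is finite-valued, because $M$ has no longer tuples.

Apply Lemma 1 with $J=T$, using all subsets of $T$ for $X^-$ and the proper subsets for $M$. It shows that the law of $E_T$, given $X^-$ and all $E_{T'}$ with $T'\not\supseteq T$, depends only on $(C_{\subseteq T},E_{\subsetneq T})$. By exchangeability, this kernel is the same for all $T$ of one size. A kernel on standard Borel spaces can be sampled with one uniform variable. So we may define, in order of increasing $|T|$,
$$E_T'=g_{|T|}\big(C_{\subseteq T},E'_{\subsetneq T},U_T\big),$$
where $g_{|T|}$ samples the kernel.

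No set that precedes $T$ in this order contains $T$. By induction, $(X^-,(E'_T)_{T\subseteq[q]})$ has the law of $(X^-,(E_T)_{T\subseteq[q]})$. By (b) and exchangeability, the equality of laws also holds jointly with $Y_Q$, for each ordering $Q$ of $[q]$.

Each $E_T'$ is a function of $(C_{\subseteq T},U_{\subseteq T})$. Thus $Z_S=E_S'$, for $|S|=k$, is a local code of infinite width, and $D_S$ determines $E'_{\subsetneq S}$. Its readout sees a copy of $M|_Q$, so by (a) its risk is at most $R+\Delta(2\delta')$.

Given $(D_S,C_S)$, the law of $Z_S$ is the kernel evaluated at $(C_{\subseteq S},E'_{\subsetneq S})$. By (4) and (c), the rate is at most
$$\begin{aligned}H(E_S\mid C_{\subsetneq S},E_{\subsetneq S})-H(E_S\mid C_{\subseteq S},E_{\subsetneq S})&=I(E_S;C_S\mid C_{\subsetneq S},E_{\subsetneq S})\\&\le I(E_{\subseteq S};C_S\mid C_{\subsetneq S})\le b.\end{aligned}$$

**Step 5: finite width.** Let $Z_S^w$ be the most likely value of $Z_S$ given $(C^w_{\subseteq S},U_{\subseteq S})$. This is a local code of width $w$. Martingale convergence gives $\mathbb P(Z_S^w\ne Z_S)\to0$. By Fano's inequality, exchanging $Z_S^w$ and $Z_S$ changes any conditional entropy by $o(1)$. Martingale convergence of the two terms in (4) then shows that the rate of $Z^w$ tends to that of $Z$.

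Fix $\varepsilon>0$. Some readout with bounded loss, using the $Z_S$ and finite-width versions of the $D_S$, comes within $\varepsilon$ of the risk of $Z$. For log-loss, boundedness is obtained by mixing the prediction slightly with the uniform law. Giving this readout $Z_S^w$ in place of $Z_S$ changes its risk by $o(1)$ as $w\to\infty$. Therefore
$$\rho_k(b+\varepsilon)\le R+\Delta(2\delta')+\varepsilon.$$
Let $\varepsilon\to0$, using the continuity of $\rho_k$, and then let $\delta\to0$. ∎

### A.5 Theorem 4

Take $q=r$ and $k=\min(r,\lfloor\min(\alpha,\beta)\rfloor)$. Note that $\widetilde R_{k'}=\widetilde R_r$ for $k'\ge r$.

**Lower bound.** Let $\mathcal G=\sigma(\xi_S:|S|\le k)$, and let $W$ be the state before step $j$. The tuples, the times and the tape are independent of $\xi$. Hence
$$I(\xi;W,\Omega\mid\mathcal G)\le\min\big(H(W\mid\Omega),\ m\log|\mathcal Y|\big).$$
For tuples that overlap pairwise in at most $k$ nodes, the $\xi_Q$ are independent given $\mathcal G$. The pair $(\tau_j,Q_j)$ is independent of $(\xi,W,\Omega)$. The packing argument of Lemma 2 therefore gives, uniformly in $j$,
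$$I(Y_j;W,\Omega\mid\mathcal G,\tau_j,Q_j)\le\kappa_{n,k}\min\big(H(W\mid\Omega),\ m\log|\mathcal Y|\big)=o(1).\tag{8}$$
The law of $Y_j$ given $(\mathcal G,\tau_j,Q_j)$ is $f_k$. By (1), the risk is at least $\widetilde R_k-o(1)$.

**The predictor.** The rest of the proof applies to any $k\le r$ with $k<\beta$. Represent a law on $\mathcal Y$ by its coordinates on the nonempty scripts. Put $N=\lceil n^k\log n\rceil$ and $K=\lceil\log\log n\rceil$.

Let $\mathcal H$ be the following class of maps $g$. Color the subsets of $[n]$ of size at most $k$ with $K$ colors. Then let $g(Q)$ be any function of the colors of the subsets of $Q$, with coordinates in $\{0,1/K,\dots,1\}$. We have
$$\log|\mathcal H|\le(n+1)^k\log K+K^{2^r}|\mathcal Y|\log(K+1)=o(N).$$

Split the steps into batches of length $N$, and store the nonempty records of the current batch. At its end, find $\hat g\in\mathcal H$ minimizing
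$$\operatorname{avg}_Q|g(Q)|^2-\frac2N\sum_{j:\,Y_j\text{ nonempty}}g(Q_j)_{Y_j}.\tag{9}$$
Keep $\hat g$ during the next batch. Storage and search take $O(n^k\log^2n)$ bits. The first batch is negligible, since $N/m\to0$.

**Its risk.** Let $\bar f$ be the average of $f$ over the time interval of a batch. Given $\xi$, the mean of (9) is $\operatorname{avg}_Q(|g-\bar f|^2-|\bar f|^2)$. The $N$ steps contribute independent terms in $[0,1]$. By Hoeffding's inequality and a union bound, the expected largest deviation from this mean over $\mathcal H$ is $O(\sqrt{\log|\mathcal H|/N})=o(1)$. Hence, uniformly over batches,
$$\mathbb E\operatorname{avg}_Q|\hat g-\bar f|^2\le\mathbb E\min_{g\in\mathcal H}\operatorname{avg}_Q|g-\bar f|^2+o(1).\tag{10}$$

Let $\|\cdot\|$ be the $L^2$ norm at a uniformly random step, with $\hat g$ and $\bar f$ taken from the preceding batch and set to zero in the first. The maps $f\mapsto\bar f$ are $L^2$ contractions that converge to the identity on continuous functions. By density, $\|\bar f-f\|\to0$.

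For each $\tau$, color $S$ by $\lceil K\xi_S\rceil$, and round the conditional mean of $f(\tau,\xi_Q)$ given the colors. This defines $g_\tau\in\mathcal H$ with $\|g_\tau-f_k\|\to0$. Using $g_\tau$ in (10) and integrating over $\tau$ gives
$$\|\hat g-f\|^2\le\|f_k-f\|^2+o(1).$$

The state has $o(n^{k+1})$ bits, so (8) applies to it. By (2), the law
$$p_j=\mathbb P(Y_j\in\cdot\mid W,\Omega,\mathcal G,\tau_j,Q_j)$$
is within $o(1)$ of $f_k$ in mean total variation. Both $\hat g$ and $f_k$ are measurable with respect to this conditioning, and $p_j$ is the conditional mean of $f$. Thus
$$\langle\hat g-f_k,\ f-f_k\rangle=\langle\hat g-f_k,\ p_j-f_k\rangle=o(1).$$
Expanding $\|\hat g-f\|^2$ around $f_k$ now gives $\|\hat g-f_k\|\to0$.

Project $\hat g(Q_j)$ onto the set of laws on $\mathcal Y$. The result is a function of the state and the query, and its mean distance to $p_j$ is $o(1)$. By (3) and the continuity of $\varphi$, the risk is at most
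$$\operatorname{avg}_j\mathbb E\,\varphi(p_j)+o(1)=\widetilde R_k+o(1).\qquad∎$$
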